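# Minimax-Optimal Key-term Selection for Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational contextual bandits let a recommender ask about key-terms as well as recommend arms. Existing regret bounds do not determine how much the questions help a given system, or which questions it should ask. We address both problems for arbitrary arm sets, key-term sets and conversation schedules, when the available arms change obliviously over time. We introduce the *conversational width* and prove upper and lower regret bounds in terms of it. The bounds match up to factors polylogarithmic in the dimension $d$ and the horizon $T$. This holds at every horizon for arm sets of polynomial size, and after a burn-in for arm sets of any size if the key-terms span the feature space. Our algorithm, ConPlan, draws all its questions from one precomputed distribution, while the lower bound allows fully adaptive questions. We also determine the price of explorative key-term selection. In the worst case, sampling from a barycentric spanner loses a factor $\tilde\Theta(d^{2/3})$, and the best distribution chosen without looking at the arms loses a factor $\tilde\Theta(d^{1/3})$.

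## 1 Introduction

A recommender system that learns only from its recommendations pays for everything it learns. A conversational system can also ask the user about key-terms, such as genres or topics, without incurring regret. Zhang et al. (2020) modeled this as a linear contextual bandit and proved regret $O(d\sqrt T\log T)$. Wang et al. (2023) proposed asking *explorative* key-terms, taken from a barycentric spanner (BS) or chosen by maximal confidence radius (MCR). For BS they saved a factor $\sqrt{\log T}$ in the dependence on $T$.

These results leave two basic questions open. (a) How much can conversations reduce the regret of a given system? The answer must depend on how its key-terms sit relative to its arms, and on when questions are allowed. (b) What is the best key-term selection strategy? It could need the user's earlier answers, the arms currently on offer, or only the key-term set.

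We answer both questions through one quantity. Take a subset of the arms. Spend $n$ recommendations inside it, together with the questions allowed by time $n$, so as to minimize its Gaussian width. The conversational width records the worst subset and the worst time.

The analysis rests on a dichotomy. At each relevant accuracy, one of two objects exists.

- A **plan** is a key-term distribution together with a hierarchy of arm clusters. It lets the agent reach that accuracy on every sequence of available sets.
- A **hard block** is a set of arms in which the best arm can be hidden from all adaptive questions and recommendations.

The contributions of this paper are as follows.

- We design ConPlan and bound its regret by the conversational width, with no additional dependence on the numbers of arms or key-terms (Theorem 5).
- We prove a lower bound for every arm set, key-term set and schedule (Theorem 6). The two bounds determine the minimax regret in the regimes of Corollary 7.
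- In these regimes, adapting questions to answers or to available arms gains at most polylogarithmic factors. The same is true of saving questions for later.
- Ignoring the arm set when choosing questions costs polynomial factors. We find the exact exponents for BS and for the best distribution that ignores the arms, and give a lower bound for MCR (Theorem 8).

## 2 Related Work

The closest work is on conversational contextual bandits. After Zhang et al. (2020) and Wang et al. (2023), Liu et al. (2025) gave $O(\sqrt{dT\log T})$ bounds by perturbing the key-terms or by assuming that every direction is close to some key-term. They also proved an $\Omega(\sqrt{dT})$ lower bound on particular instances. Our bounds apply to each given system separately.

Gaussian width entered experimental design for bandits through Katz-Samuels et al. (2020) and Wagenmaker et al. (2021), whose algorithms use a fixed arm set. Chandak et al. (2026) use it when a given offline dataset precedes the interaction. Maiti et al. (2026) show that it governs non-adaptive best-arm identification. They also show that adaptive algorithms can beat it polynomially on some arm sets, which is why our lower bound passes to subsets. Here the available arms change, and one key-term design must serve all future sets.

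We use several known ideas. The independent levels in ConPlan come from Auer (2002) and Chu et al. (2011). Observing a difference of arms by flipping a coin is action centering (Krishnamurthy et al. 2018). The determinant arguments go back to Kiefer and Wolfowitz (1960). Hiding a planted arm in a random list is a form of soft covering (Wyner 1975; Han and Verdú 1993).

Available sets chosen by an adaptive adversary can be polynomially harder (Jin 2026). The bounds of Wang et al. (2023) allow such sets, and our upper bound does not.

## 3 Problem Settings

We identify arms and key-terms with their feature vectors. The arm set $\mathcal A$ and the key-term set $\mathcal K$ are finite nonempty subsets of the unit ball of $\mathbb R^d$. This includes the model of Wang et al. (2023), where key-terms are averages of arms. To exclude degenerate cases, we assume that some two arms are at distance at least $1$. The unknown preference vector satisfies $\|\theta^*\|\le1$.

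The schedule $b$ is a nondecreasing integer function with $b(0)=0$ and $b(t)\le t$. At round $t$ the agent sees a nonempty *menu* $\mathcal A_t\subseteq\mathcal A$. It asks up to $b(t)-b(t-1)$ key-terms and then recommends an arm $x_t\in\mathcal A_t$. Asking or recommending a vector $v$ returns $\langle v,\theta^*\rangle$ plus independent, centered, $1$-sub-Gaussian noise. The menus are arbitrary but fixed before the interaction. The regret is

$$R(T)=\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle x-x_t,\theta^*\rangle .$$

The agent knows $\mathcal A,\mathcal K,b$ and $T$. The minimax regret $R^*(T)$ is the infimum over agents of the largest $\mathbb E R(T)$ over $\theta^*$, menus and noise laws. All lower bounds use standard Gaussian noise.

Throughout, $L=\lceil C_0\log(2dT)\rceil$ for a sufficiently large absolute constant $C_0$. The letters $C,c$ denote positive absolute constants independent of $C_0$. The notation $\tilde O,\tilde\Theta$ hides fixed powers of $L$.

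## 4 Algorithms and Theoretical Analysis

This section defines the conversational width, introduces plans and the ConPlan algorithm, and states the regret bounds.

### 4.1 The Conversational Width

For a finite set $S$, a matrix $V\succ0$ and $g\sim\mathcal N(0,I)$, let

$$w(S,V)=\mathbb E\max_{x\in S}\langle x,V^{-1/2}g\rangle,\qquad \operatorname{diam}(S,V)=\max_{x,x'\in S}\|x-x'\|_{V^{-1}} .$$

Let $\mathcal D(S)=\operatorname{conv}\{xx^\top:x\in S\}$ be the set of designs on $S$. For a regularizer $\lambda\ge1$, define

$$\omega_\lambda(n)=\max_{\emptyset\ne S\subseteq\mathcal A}\ \min_{\substack{V\in n\mathcal D(S)\\ U\in b(n)\mathcal D(\mathcal K)}}w(S,\lambda I+V+U),\qquad \Psi_\lambda(T)=\max_{1\le n\le T}n\,\omega_\lambda(n).$$

We call $\Psi_1(T)$ the **conversational width**. In this definition the key-term design $U$ may depend on $S$. An agent has no such freedom, because it does not know the future menus.

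### 4.2 Plans

Fix $\lambda\ge1$ and an integer $1\le N\le T$. Put $m=b(N)$ and $J=L^2$. Write

$$\mathcal G(V|U)=\log\frac{\det(U+V)}{\det U},\qquad \Gamma(Z|U)=\max_{V\in N\mathcal D(Z)}\mathcal G(V|U).$$

**Definition 1 (Plan).** Let $\pi$ be a distribution on $\mathcal K$, and let $\mathcal P_0=\{\mathcal A\},\mathcal P_1,\dots,\mathcal P_J$ be successively finer partitions of $\mathcal A$. Let $Z_j$ be the set of differences of arms in a common cell of $\mathcal P_j$. Put

$$U=\lambda I+(J+1)m\,\mathbb E_{k\sim\pi}[kk^\top],\qquad\gamma_j=\Gamma(Z_j|U).$$

These form a *plan of accuracy* $\Delta$ if

$$\sum_{j<J}\sqrt{2\gamma_j\log|\mathcal P_{j+1}|}+\sqrt{d\gamma_J}\le\Delta\sqrt{N/3}.\tag{1}$$

Given $V\succeq U$, a pair of arms $x,x'$ is *unresolved* if, for some $j$, they share a cell of $\mathcal P_j$ and $\|x-x'\|^2_{V^{-1}}>3\gamma_j/N$.

### 4.3 The ConPlan Algorithm

ConPlan has levels $i=0,\dots,\lfloor\log_2T\rfloor$. Level $i$ uses a plan for $\lambda=1$ and $N=2^i$ of accuracy $\Delta_i=L^{16}2^{-i}\Psi_1(T)$. The proof of Theorem 5 shows that these plans exist. Let $\pi_i$ and $U_i$ be the distribution and matrix of the $i$-th plan.

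**Algorithm 1: ConPlan.** Initialize $V_i=U_i$ and an empty dataset at each level. At round $t$, do the following.

1. For each allowed question, draw a level $i$ uniformly and ask $k\sim\pi_i$. If this is one of the first $b(2^i)$ questions overall, store $k$ and its answer at level $i$.
2. Set $S=\mathcal A_t$. For $i=0,\dots,\lfloor\log_2t\rfloor$:
   - If $S$ contains a pair $x,x'$ unresolved for $V_i$, take the first such pair in a fixed order. Draw a uniform sign $\xi$. Recommend $x$ if $\xi=1$ and $x'$ otherwise, and observe the reward $y$. With $z=x-x'$, store $(z,2\xi y)$ at level $i$, add $zz^\top$ to $V_i$, and end the round.
   - Otherwise, compute the ridge estimate $\hat\theta_i$ from the data of level $i$, with regularizer $1$. Keep only the arms of $S$ whose estimated reward is within $L^3\Delta_i$ of the largest.
3. If the round has not ended, recommend any arm of $S$.

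The questions are independent draws from one distribution, the average of the $\pi_i$.

### 4.4 Theoretical Analysis

All proofs are in the Appendix. The first lemma explains what a plan provides.

**Lemma 1.** *Take a plan of accuracy $\Delta$. Start from $V=U$ and repeatedly add $(x-x')(x-x')^\top$ for unresolved pairs, in any order. At most $(J+1)N$ additions are possible. If $S\subseteq\mathcal A$ contains no unresolved pair, then $w(S,V)\le\Delta$.*

The next lemma concerns the accuracy of pairwise comparisons,

$$\delta=\min\{\operatorname{diam}(\mathcal A,I+V+U):V\in N\mathcal D(\mathcal A),\ U\in m\mathcal D(\mathcal K)\}.$$

**Lemma 2.**

*(a) $\delta^2\ge1/(3N)$ and $\omega_1(N)\ge\delta/\sqrt{2\pi}$. In particular, $\Psi_1(T)\ge\sqrt{T/(6\pi)}$.*

*(b) Some $U^\circ\in m\mathcal D(\mathcal K)$ satisfies $\Gamma(\mathcal A-\mathcal A\,|\,I+U^\circ)\le LN\delta^2$.*

*(c) $\omega_1(N)\le\delta\sqrt{8L\log|\mathcal A|}$.*

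*(d) If every menu is $\mathcal A$, every agent has $\mathbb E R(N)\ge N\delta/8$ for some $\theta^*$.*

**Definition 2 (Hard block).** A *hard block of gap* $\varepsilon$ consists of a set $S\subseteq\mathcal A$, a matrix $B\in\mathbb R^{d\times p}$ of rank $p\ge1$, a number $0<\rho\le\varepsilon/L^9$, and jointly distributed $X\in S$ and $G\sim\mathcal N(0,I_p)$, such that:

- (B1) $\lambda B^\top B\preceq I$.
- (B2) $\operatorname{tr}(B^\top VB)\le Lp$ for every $V\in N\mathcal D(S)\cup m\mathcal D(\mathcal K)$.
- (B3) $\|B^\top x\|\le\rho$ for $x\in S$, and $\log|S|\le L^4\varepsilon^2/\rho^2$.
- (B4) $\mathbb E[B^\top XG^\top]$ is symmetric and $\succeq(\varepsilon/p)I$.

**Lemma 3 (Dichotomy).** *For every $\varepsilon\ge L^{10}\delta$, there is a plan of accuracy $L^5\varepsilon$ or a hard block of gap $\varepsilon$.*

**Lemma 4.** *Suppose there is a hard block of gap $\varepsilon$.*

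*(a) $\omega_\lambda(N)\ge\varepsilon/L$.*

*(b) If $\lambda=d$, then for every agent there are a constant menu and a vector $\|\theta^*\|\le1$ with $\mathbb E R(N)\ge N\varepsilon/L^{12}$.*

The main results follow. They hold for all $\mathcal A,\mathcal K,b,T$ as in Section 3. We have not optimized the powers of $L$.

**Theorem 5 (Upper bound).** *For every $\theta^*$ and every sequence of menus, ConPlan satisfies*

$$\mathbb E R(T)\le L^{23}\,\Psi_1(T).$$

**Theorem 6 (Lower bound).**

$$R^*(T)\ge\max\left\{\frac{\Psi_d(T)}{L^{20}},\ \frac{\Psi_1(T)}{L\sqrt{\log|\mathcal A|}}\right\}.$$

*This remains true if the menu is constant and known in advance, and the agent may save unused questions for later rounds.*

Let $\lambda_{\mathcal K}=\max_{U\in\mathcal D(\mathcal K)}\lambda_{\min}(U)$. This is at least the spanner eigenvalue $\lambda_{\mathcal B}$ of Wang et al. (2023).

**Corollary 7.** *We have $R^*(T)=\tilde\Theta(\Psi_1(T))$, and ConPlan attains this rate, in each of the following cases.*

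*(a) $\log|\mathcal A|=\tilde O(1)$, with any key-term set, schedule and horizon.*

*(b) $\lambda_{\mathcal K}>0$ and $T\ge20d^2t_0$, where $b(t_0)\ge d/\lambda_{\mathcal K}$.*

*(c) $\lambda_{\mathcal K}>0$, $b(t)=\lfloor\beta t\rfloor$ with $0<\beta\le1$, and $T\ge d/(\beta\lambda_{\mathcal K})$. In this case $R^*(T)=\tilde\Theta(\kappa\sqrt T)$, where*

$$\kappa=\max_{\emptyset\ne S\subseteq\mathcal A}\ \inf\{w(S,V+\beta U):V\in\mathcal D(S),\ U\in\mathcal D(\mathcal K),\ V+\beta U\succ0\}.$$

Case (c) uses the assumptions under which BS was analyzed: a linear schedule and spanning key-terms.

## 5 Comparison with Explorative Strategies

Assume that $\mathcal K$ spans $\mathbb R^d$. For a distribution $\pi$ with $\Sigma_\pi=\mathbb E_\pi[kk^\top]\succ0$, let $\chi(\pi)=\max_{k\in\mathcal K}\|k\|^2_{\Sigma_\pi^{-1}}$. The design of Kiefer and Wolfowitz (1960) attains the smallest value, $\chi=d$.

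A barycentric spanner is a set of $d$ key-terms that represents every key-term with coefficients in $[-1,1]$. The uniform distribution on it, which BS uses, therefore has $\chi\le d^2$. MCR asks the key-term maximizing $\|k\|_{M^{-1}}$, where $M$ is the regularized Gram matrix of all past arms and key-terms.

**Theorem 8.**

*(a) If the questions are drawn independently from $\pi$, some arm-selection rule has expected regret at most $L^{25}\chi(\pi)^{1/3}\Psi_1(T)$.*

*(b) Let $d\ge8$ be a power of two, $b(t)=t$ and $T\ge d^3$. For each key-term rule below, there is a system with $\Psi_1(T)=O(\sqrt T)$ on which every arm-selection rule has the stated worst-case regret:*

- *$\Omega(d^{1/3}\sqrt T)$ for MCR, and for any sampling distribution determined by $\mathcal K$ alone;*
- *$\Omega(d^{2/3}\sqrt T)$ for BS with a suitable barycentric spanner.*

Thus both exponents given by (a), for $\chi=d$ and $\chi=d^2$, are tight. On the systems in (b), ConPlan has regret $\tilde O(\sqrt T)$. The proof also gives a system on which one question per round reduces the regret from $\Omega(d\sqrt T)$ to $\tilde O(\sqrt T)$.

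The key-terms in these examples are not all averages of arms. If they are, then $\kappa\ge c\sqrt{d-1}$. Indeed, $V+\beta U\preceq2V'$ for some $V'\in\mathcal D(\mathcal A)$, and $d=\operatorname{tr}(V'V'^{-1})\le1+\operatorname{diam}(\mathcal A,V')^2/2$, as in the proof of Lemma 2(b). So in case (c) of Corollary 7, with polynomially many arms, such key-terms improve on the $\tilde O(\sqrt{dT})$ regret of Chu et al. (2011) by at most polylogarithmic factors.

## 6 Conclusion

In the regimes of Corollary 7, the conversational width determines the minimax regret of a conversational recommender up to polylogarithmic factors. An optimal key-term strategy can be fixed before the interaction, but it has to take the arms into account.

Three limitations remain. We do not give an efficient method for computing plans. The upper bound requires oblivious menus. For exponentially large arm sets outside Corollary 7, the bounds use different regularizers, $\Psi_1$ and $\Psi_d$, and need not match.

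## Appendix

### A Standard Facts

For (F1) to (F3), see Chapters 7 and 8 of Vershynin (2018).

**(F1)** The width $w(S,V)$ is translation invariant, increases with $S$, and decreases with $V$. Moreover,

$$\operatorname{diam}(S,V)/\sqrt{2\pi}\le w(S,V)\le\min\{\sqrt d,\sqrt{2\log|S|}\}\max_{x\in S}\|x\|_{V^{-1}}.$$

**(F2) Sudakov's inequality.** If the points of $S$ are pairwise at least $r$ apart in $\|\cdot\|_{V^{-1}}$, then $w(S,V)\ge cr\sqrt{\log|S|}$.

**(F3) Talagrand's comparison.** Suppose $\mathbb Ee^{\langle v,\zeta\rangle}\le\exp(4\|v\|_{V^{-1}}^2)$ for all $v$. Then, with probability at least $1-2e^{-u^2}$,

$$\max_{x,x'\in S}\langle x-x',\zeta\rangle\le C\big(w(S,V)+u\operatorname{diam}(S,V)\big).$$

**(F4) Matrix Chernoff.** Let $0\preceq Q_j\preceq I$ be independent matrices of size at most $d$, and let $\Xi=\sum_j\mathbb EQ_j$. Each of $\sum Q_j\preceq2\Xi+LI$ and $\sum Q_j\succeq\Xi/2-LI$ fails with probability at most $de^{-L}$. This follows from the trace-exponential method of Tropp (2012), using $\log\mathbb Ee^{Q}\preceq2\mathbb EQ$ and $\log\mathbb Ee^{-Q}\preceq-\mathbb EQ/2$.

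**(F5) Log-Sobolev inequality** (Gross 1975). If $P$ has a smooth positive density $f$ with respect to $\mathcal N(0,\Sigma)$, then $\mathrm{KL}(P\|\mathcal N(0,\Sigma))\le\frac12\mathbb E_P\|\nabla\log f\|^2_\Sigma$.

**(F6) Determinants.** The gain $\mathcal G(V|U)$ decreases with $U$, is concave in $V$, and is at most $\operatorname{tr}(VU^{-1})$. Put $D=\operatorname{tr}(V(U+V)^{-1})$. If $U\succeq I$ and $0\preceq V\preceq4TI$, then

$$D\le\mathcal G(V|U)\le LD/8,$$

because $\frac u{1+u}\le\log(1+u)\le\frac u{1+u}(1+\log(1+u))$. If $V$ attains $\Gamma(Z|U)$, first-order optimality gives $N\|z\|^2_{(U+V)^{-1}}\le D$ for all $z\in Z$.

**(F7)** Every $W\in\mathcal D(S-S)$ satisfies $W\preceq4V$ for some $V\in\mathcal D(S)$, since $(x-x')(x-x')^\top\preceq2xx^\top+2x'x'^\top$.

### B Proof of Lemma 1

Charge each addition to an index $j$ that makes its pair unresolved. Let $V^{(j)}\preceq V$ be $U$ plus the additions charged to $j$. The added difference $z$ satisfies $3\gamma_j/N<\|z\|^2_{(V^{(j)})^{-1}}\le4$. Since $\log(1+u)\ge u/3$ on $[0,4]$, it raises $\log\det V^{(j)}$ by more than $\gamma_j/N$. Having $N$ such additions would contradict the definition of $\gamma_j$.

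Now suppose $S$ has no unresolved pair. Choose a representative in $S$ for each cell that meets $S$. Let $r_j(x)$ represent the cell of $x$ in $\mathcal P_j$, and write

$$x-r_0(x)=\sum_{j<J}\big(r_{j+1}(x)-r_j(x)\big)+\big(x-r_J(x)\big).$$

The $j$-th increment takes at most $|\mathcal P_{j+1}|$ values, each of $V^{-1}$-norm at most $\sqrt{3\gamma_j/N}$. The last term has norm at most $\sqrt{3\gamma_J/N}$. Since $r_0$ is constant, (F1) and (1) give $w(S,V)\le\Delta$. ∎

### C Proof of Lemma 2

(a) We have $I+V+U\preceq3NI$, and two arms are at distance at least $1$. This bounds $\delta$. The bound on $\omega_1$ is (F1) with $S=\mathcal A$. Taking $N=T$ gives the last claim.

(b) Let $(V,U^\circ)$ attain $\delta$, and put $\Lambda=I+V+U^\circ$. Splitting a second moment into mean and covariance gives $V=N\bar x\bar x^\top+V'$, with $V'\in\frac N2\mathcal D(\mathcal A-\mathcal A)$. Hence $\operatorname{tr}(V\Lambda^{-1})\le1+N\delta^2/2\le4N\delta^2$. For $W\in N\mathcal D(\mathcal A-\mathcal A)$, (F6) gives

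$$\mathcal G(W|I+U^\circ)\le\mathcal G(V|I+U^\circ)+\operatorname{tr}(W\Lambda^{-1})\le(L/2+1)N\delta^2 .$$

(c) Given $S$, let $W$ attain $\Gamma(S-S|I+U^\circ)$. By (b) and (F6), $\operatorname{diam}(S,I+U^\circ+W)\le\sqrt L\,\delta$. Now apply (F7) and (F1).

(d) Run the agent for $N$ rounds with $\theta^*=0$. Its expected Gram matrix is dominated by some $V+U$ with $V\in N\mathcal D(\mathcal A)$ and $U\in m\mathcal D(\mathcal K)$. Put $\Lambda=I+V+U$. Choose $z\in\mathcal A-\mathcal A$ with $\|z\|_{\Lambda^{-1}}\ge\delta$, and let $\theta=\Lambda^{-1}z/(2\|z\|_{\Lambda^{-1}})$.

Then $\|\theta\|\le\|\theta\|_\Lambda=1/2$. The transcript laws satisfy $\mathrm{KL}(P_0\|P_{\pm\theta})\le1/8$, so both are within total variation $1/4$ of $P_0$. For any sequence of recommendations, the regrets under $\theta$ and $-\theta$ are nonnegative and have the same sum $D\ge N\delta/2$. Their expectations under $P_\theta$ and $P_{-\theta}$ therefore sum to at least $D/2$. ∎

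### D Proof of Lemma 3

We build partitions $\mathcal P_j$ and matrices $U_j$ so that $\Gamma_j=\Gamma(Z_j|U_j)$ decreases geometrically. If a step fails, we extract a hard block.

Start with $\mathcal P_0=\{\mathcal A\}$ and $U_0=\lambda I+U^\circ$. By Lemma 2(b), $\Gamma_0\le LN\delta^2$.

If $\Gamma_j=0$, all cells are singletons. In that case keep the partition and add any element of $m\mathcal D(\mathcal K)$ to $U_j$. Otherwise let $V$ attain $\Gamma_j$, and put

$$\Lambda=U_j+V,\qquad D=\operatorname{tr}(V\Lambda^{-1}),\qquad\rho=\sqrt{D/N},\qquad h_j=\lceil L^3\varepsilon^2/\rho^2\rceil .$$

By (F6), $8\Gamma_j/L\le D\le\Gamma_j$, and each cell has $\Lambda^{-1}$-diameter at most $\rho$. Also $\rho\le\sqrt L\,\delta\le\varepsilon/L^9$.

Let $\mathcal F$ consist of all nonempty subsets of cells with at most $2^{h_j}$ elements. Let $(W_*,U_*)$ attain

$$\varepsilon_*=\min_{W\in\frac N8\mathcal D(Z_j),\ U\in m\mathcal D(\mathcal K)}\ \max_{S\in\mathcal F}\ w(S,\Lambda+W+U),\tag{2}$$

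and put $\Lambda_*=\Lambda+W_*+U_*$.

**Case 1: $\varepsilon_*\le L\varepsilon$.** No cell contains $2^{h_j}$ points that are pairwise $\rho/8$ apart in $\|\cdot\|_{\Lambda_*^{-1}}$. Indeed, by (F2) such a set would have width at least $cL^{3/2}\varepsilon>L\varepsilon$. A maximal separated set therefore splits each cell into at most $2^{h_j}$ parts of diameter at most $\rho/4$. These parts form $\mathcal P_{j+1}$. Set $U_{j+1}=U_j+U_*$.

Let $\Lambda_1=U_{j+1}+V/2\succeq\Lambda/2$ and $\Lambda_2=\Lambda_1+W_*/2\succeq\Lambda_*/2$. By concavity, $\mathcal G(V/2\,|\,U_j)\le\Gamma_j-D/2$. So for every $V'\in N\mathcal D(Z_{j+1})$,

$$\begin{aligned}\mathcal G(V'|U_{j+1})&\le\mathcal G(V/2\,|\,U_{j+1})+\tfrac12\operatorname{tr}(W_*\Lambda_1^{-1})+\operatorname{tr}(V'\Lambda_2^{-1})\\&\le(\Gamma_j-D/2)+D/8+D/8 .\end{aligned}$$

Thus $\Gamma_{j+1}\le(1-1/L)\Gamma_j$.

Suppose all $J$ steps succeed. We have $h_j\le L^4\varepsilon^2N/(4\Gamma_j)$ whenever $\Gamma_j>0$. Summing a geometric series gives

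$$\Gamma_j\log|\mathcal P_{j+1}|\le L^5\varepsilon^2N/4 .$$

Also $d\Gamma_J\le de^{-L}LN\delta^2\le N\varepsilon^2$. The matrix $U_J$ has the form required by Definition 1, and $\Gamma(Z_j|U_J)\le\Gamma_j$. The left side of (1) is therefore at most $(L^{9/2}+1)\varepsilon\sqrt N\le L^5\varepsilon\sqrt{N/3}$. This gives the plan.

**Case 2: $\varepsilon_*>L\varepsilon$.** Write $\hat x=\Lambda_*^{-1/2}x$ for vectors and $\hat H=\Lambda_*^{-1/2}H\Lambda_*^{-1/2}$ for matrices. For $S\in\mathcal F$, let $x_S(g)$ maximize $\langle\hat x,g\rangle$ over $S$, with maximum $f_S(g)$. Gaussian integration by parts gives

$$M_S:=\mathbb E[\hat x_S(g)g^\top]=\mathbb E[f_S(g)(gg^\top-I)].$$

This matrix has four properties.

- It is the Hessian at zero of the convex function $u\mapsto\mathbb Ef_S(u+g)$, so $M_S\succeq0$.
- Its trace is $w(S,\Lambda_*)$.
- Bessel's inequality, applied after subtracting a point of $S$, gives $\|M_S\|_F\le\rho$.
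- Differentiating the Gaussian density shows that $w(S,\Lambda_*+tH)$ has derivative $-\frac12\operatorname{tr}(M_S\hat H)$ at $t=0$.

No feasible direction in (2) has negative derivative for all the sets attaining the maximum. By the minimax theorem, there is a distribution $\nu$ on these sets such that $M=\mathbb E_\nu M_S$ satisfies

$$\operatorname{tr}\big(M(\hat W+\hat U)\big)\le\operatorname{tr}\big(M(\hat W_*+\hat U_*)\big)\le\operatorname{tr}M=\varepsilon_*\tag{3}$$

for all feasible $(W,U)$.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$. Since $\sum_{r\le d}1/r\le L/100$, some $r$ satisfies

$$r\mu_r\ge100\varepsilon_*/L>100\varepsilon .$$

As $\mu_r\le\rho\le\varepsilon$, we have $r\ge100$.

Sample $\lfloor r/4\rfloor$ sets independently from $\nu$, and let $M'$ be the average of their matrices. Then $\mathbb E\|M'-M\|_F^2\le8\rho^2/r$. Fix a sample for which this bound holds. At most $32\rho^2/(r\mu_r^2)\le r/4$ eigenvalues of $M'-M$ lie below $-\mu_r/2$.

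Inside the span of the top $r$ eigenvectors of $M$, take the vectors orthogonal both to these exceptional eigenvectors and to one point $\hat x$ from each sampled set. They form a subspace of dimension $p\ge r/2$. Let the columns of $O$ be an orthonormal basis of it.

Define $B=\Lambda_*^{-1/2}O$, and let $S$ be the union of the sampled sets. Let $G=O^\top g$ and $X=x_{S'}(g)$, where $S'$ is chosen uniformly from the sample, independently of $g$. We check Definition 2.

- (B1) holds because $\Lambda_*\succeq\lambda I$.
- Every $x\in S$ has $B^\top x=B^\top z$ for some $z\in Z_j$. Since $OO^\top\preceq M/\mu_r$, inequality (3) bounds the traces in (B2) by $8\varepsilon_*/\mu_r\le Lp$.
- The same observation gives $\|B^\top x\|\le\rho$. Also $\log|S|\le\log d+h_j\le L^4\varepsilon^2/\rho^2$. This is (B3).
- Finally, $\mathbb E[B^\top XG^\top]=O^\top M'O\succeq(\mu_r/2)I\succeq(\varepsilon/p)I$, which is (B4). ∎

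### E Proof of Lemma 4

**Part (a).** Take $V\in N\mathcal D(S)$ and $U\in m\mathcal D(\mathcal K)$. Put $\Lambda=\lambda I+V+U$ and $W=B^\top(V+U)B$, so that $\operatorname{tr}W\le2Lp$. We have

$$\Lambda^{-1}\succeq B(B^\top\Lambda B)^{-1}B^\top\succeq B(I+W)^{-1}B^\top .$$

Gaussian width increases with the covariance. By (B4) and Jensen's inequality,

$$w(S,\Lambda)\ge\mathbb E\langle B^\top X,(I+W)^{-1/2}G\rangle\ge\frac\varepsilon p\operatorname{tr}(I+W)^{-1/2}\ge\frac{\varepsilon}{\sqrt{1+2L}}\ge\frac\varepsilon L .$$

**Part (b).** We construct a prior under which $X$ has a large reward, but every agent learns little about $X$. We then hide $X$ in a random menu. Set

$$q=L^{11},\quad s=L^{-6},\quad h=\frac{L^4\varepsilon^2}{\rho^2},\quad\sigma=\frac\varepsilon{\sqrt q},\quad H=\frac{\sigma^2}{L\rho^2}.$$

Then $H\ge L^6$ and $h/q=L^5H$. Let $\mu$ be the law of $X$, and discard arms of zero mass. Let $P(\cdot|G)$ be the conditional law of $X$. We write $\mathbb I$ for mutual information.

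*Step 1: the prior.* Take independent $g_1,\dots,g_q\sim\mathcal N(0,I)$, $g_0\sim\mathcal N(0,3I/8)$ and $G_2\sim\mathcal N(0,I/2)$. Put

$$G_1=g_0+\frac{g_1+\dots+g_q}{\sqrt{8q}},\qquad G=G_1+G_2,$$

and draw $X$ from $P(\cdot|G)$.

Let $F=\mathbb E[vv^\top]$, where $v=\mathbb E[G_2|X,G_1]$. The divergence of any law from $\mathcal N(0,I/2)$ is at least the squared norm of its mean. Hence $\operatorname{tr}F\le\mathbb I(G_2;X|G_1)\le h$. Let $\Pi$ project onto the $\lceil p/2\rceil$ lowest eigenvectors of $F$, so that $\Pi F\Pi\preceq(2h/p)I$. Define

$$\theta(g)=sB\Pi g,\qquad\Phi=\langle\Pi B^\top X,g_1\rangle .$$

We can write $g_1=G/\sqrt{8q}+\zeta$, where $\zeta$ is centered, independent of $(G,X)$, and has covariance at most $I$. By (B4) and (B3),

$$\mathbb E\Phi\ge\sigma/6,\qquad\mathbb E\Phi^2\le C\rho^2h/q+\rho^2\le CL^4\sigma^2.\tag{4}$$

*Step 2: adaptive measurements reveal little about $X$.* Consider any randomized adaptive procedure that makes at most $N$ measurements from $S$ and $m$ from $\mathcal K$. Let $\tau_j$ be its transcript on $\theta(g_j)$, including its internal randomness. The $q$ runs are independent. We claim that

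$$\mathbb I(X;\tau_1)\le L^{-5}H.\tag{5}$$

Given $\tau_j$, the vector $g_j$ is Gaussian with covariance $(I+W_j)^{-1}=:I-Q_j$. Here $W_j$ is the sum of $s^2\Pi B^\top xx^\top B\Pi$ over the measured vectors $x$. Thus $0\preceq Q_j\preceq I$ and $Q_j=\Pi Q_j\Pi$. By (B2), $\operatorname{tr}Q_j\le2s^2Lp$. The deterministic matrix $K=2\mathbb EQ_1+(L/q)I$ therefore satisfies

$$K\preceq3I,\qquad\operatorname{tr}(KF)\le8L^{-11}h+L^{-10}h .$$

Perform the runs one after another. Halt before any measurement that would violate $q^{-1}\sum_jQ_j\preceq K$ for the current values of the $Q_j$. Let $\tau'$ be the resulting transcript. Each $Q_j$ increases during its run, so (F4) bounds the probability of halting by $de^{-L}$. Consequently,

$$\mathbb I(X;\tau_1,\dots,\tau_q)\le\mathbb I(X;\tau')+de^{-L}h .$$

Given $\tau'$, the vector $G_1$ is Gaussian with covariance at least $I/2-K/8$. Using extra randomness independent of everything else, we can therefore write $G_1=Y+Y'$, where $Y'\sim\mathcal N(0,I/2-K/8)$ is independent of $(\tau',Y)$. Characteristic functions show that $Y\sim\mathcal N(0,K/8)$. Also $X$ is independent of $\tau'$ given $Y$, so $\mathbb I(X;\tau')\le\mathbb I(X;Y)$.

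Integration by parts in $G_2$ gives

$$\nabla_y\log\Pr(X=x\,|\,Y=y)=2\,\mathbb E[G_2\,|\,X=x,Y=y].$$

Since $Y$ is independent of $(G_2,X)$ given $G_1$, we have $\mathbb E[G_2|X,Y]=\mathbb E[v|X,Y]$. Apply (F5) to the law of $Y$ given $X$, and then Jensen's inequality. This gives $\mathbb I(X;Y)\le\frac14\operatorname{tr}(KF)$.

It follows that $\mathbb I(X;\tau_1,\dots,\tau_q)\le L^{-10}h$. The transcripts are independent and the pairs $(X,\tau_j)$ have the same law. So the left side is at least $q\,\mathbb I(X;\tau_1)$, which proves (5).

*Step 3: the menu.* Let $n=\lceil e^{4H}\rceil$. Draw $n$ independent copies $(X_i,g^{(i)})$ of $(X,g_1)$, and a uniform index $i_*$. The menu is $\{X_1,\dots,X_n\}$, and $\theta^*=\theta(g)$ with $g=g^{(i_*)}$. The agent is given the list $(X_i)$.

Fix a round $t\le N$. Let $\tau$ be the transcript before the recommendation, and let $\hat\imath$ be the first index of the recommended arm. We claim that

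$$\Pr(\hat\imath=i_*)\le CL^{-5}.\tag{6}$$

Let $\mathbb E_0$ refer to the model in which $g\sim\mathcal N(0,I)$ is independent of the list. For a law $\phi$ on $\mathbb R^p$, put

$$p_\phi(x)=\int P(x|y)\,\phi(dy),\qquad f_\phi=\min\{e^H,p_\phi/\mu\}.$$

In this reference model, let $\phi_\tau=\mathcal N(a,\Sigma)$ be the posterior law of $g/\sqrt{8q}$ plus an independent $\mathcal N(0,(1-\frac1{8q})I)$ vector. Then $\frac78I\preceq\Sigma\preceq I$ and $\mathbb E_0\|a\|^2\le d$.

Given $i_*=i$, the law of the list and transcript has density $p_{\phi_\tau}(X_i)/\mu(X_i)$ with respect to the reference model. Therefore

$$\Pr(\hat\imath\ne i_*)=\mathbb E_0\frac1n\sum_{i\ne\hat\imath}\frac{p_{\phi_\tau}(X_i)}{\mu(X_i)}\ge\mathbb E_0\frac1n\sum_{i=1}^nf_{\phi_\tau}(X_i)-\frac{e^H}n.\tag{7}$$

For each fixed list, the agent is a procedure as in Step 2. Hence (5) gives $\mathbb E_0\mathrm{KL}(p_{\phi_\tau}\|\mu)\le L^{-5}H$. Under $p_\phi$, the positive part of $\log(p_\phi/\mu)$ has mean at most $\mathrm{KL}(p_\phi\|\mu)+1$. Markov's inequality gives

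$$\mathbb E_0\int f_{\phi_\tau}\,d\mu\ge1-2L^{-5}.\tag{8}$$

Because $\phi_\tau$ depends on the list, we need a uniform comparison between the average in (7) and the integral in (8). Put $u=e^{-L}$. Take $u$-nets for the means of norm at most $e^L$ and, in operator norm, for the covariances between $\frac78I$ and $I$. Their product has log-cardinality at most $Cd^2L\le e^L$.

With each net point $(a',\Sigma')$ associate $\psi=\mathcal N(a',\Sigma'')$, where $\Sigma''=\Sigma'-2uI$. If this point approximates $\phi=\mathcal N(a,\Sigma)$, then $uI\preceq\Sigma-\Sigma''\preceq3uI$. Hence

$$\sup\frac{d\psi}{d\phi}=\Big(\frac{\det\Sigma}{\det\Sigma''}\Big)^{1/2}\exp\Big(\tfrac12\|a-a'\|^2_{(\Sigma-\Sigma'')^{-1}}\Big)\le e^{Cdu}\le1+L^{-5}.$$

It follows that $f_\phi\ge f_\psi/(1+L^{-5})$ pointwise, and that $\int f_\psi\,d\mu\ge\int f_\phi\,d\mu-L^{-5}$. By Hoeffding's maximal inequality,

$$\mathbb E_0\max_\psi\Big|\frac1n\sum_if_\psi(X_i)-\int f_\psi\,d\mu\Big|\le Ce^H\sqrt{e^L/n}\le L^{-5}.$$

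The event $\|a\|>e^L$ has probability at most $de^{-2L}$. Combining these bounds with (7) and (8) proves (6).

*Step 4: the regret.* The regret at round $t$ is at least

$$\langle X_{i_*},\theta^*\rangle-\max_{i\ne i_*}|\langle X_i,\theta^*\rangle|-\mathbf 1\{\hat\imath=i_*\}\,|\langle X_{i_*},\theta^*\rangle| .$$

By (4), the first term has mean at least $s\sigma/6$. The other arms are independent of $\theta^*$, so the second has mean at most $s\rho\sqrt{2\log(2n)}\le Cs\sigma/\sqrt L$. By (4), (6) and Cauchy–Schwarz, the third also has mean at most $Cs\sigma/\sqrt L$.

It remains to enforce $\|\theta^*\|\le1$. By (B1) with $\lambda=d$, a violation requires $\|g\|^2>d/s^2$. By Chebyshev's inequality this has probability at most $1/d$. The regret in a round is at most $2s\rho\|g\|$, so this event contributes at most $2s\rho\le s\sigma/L$ to its expectation. Therefore

$$\mathbb E\big[R(N)\mathbf 1\{\|\theta^*\|\le1\}\big]\ge Ns\sigma/7\ge N\varepsilon/L^{12}.$$

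Some menu and some admissible $\theta^*$ attain this bound. ∎

### F Proof of Theorem 5

Write $\Psi=\Psi_1(T)$, and let $\ell=\lfloor\log_2T\rfloor+1$ be the number of levels.

*The plans exist.* For $N=2^i$, take $\varepsilon=L^{11}\Psi/N\ge L^{11}\omega_1(N)$. By Lemma 2(a), $\varepsilon\ge L^{10}\delta$. Lemma 4(a) excludes a hard block of gap $\varepsilon$. So Lemma 3 gives a plan of accuracy $L^5\varepsilon=\Delta_i$.

*The questions realize the plans.* Level $i$ is first used at round $2^i$, when all its answers have arrived. The Gram matrix of its key-terms has mean $(U_i-I)/((J+1)\ell)$. Let $M_i$ be $I$ plus the Gram matrix of all its current data. Since $2(J+1)\ell\le L^3/2$, fact (F4) shows that $M_i\succeq V_i/L^4$ whenever the level is used, except with probability $de^{-L}$.

*The estimates are accurate.* A stored reward observation equals

$$2\xi y=\langle z,\theta^*\rangle+\xi\langle x+x',\theta^*\rangle+2\xi\cdot\text{noise}.$$

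Its error is centered and sub-Gaussian with variance proxy $8$.

Generate the signs and noises in advance, independently for each level. Condition on the levels and identities of all questions, and on the signs and noises of the levels below $i$. Because the menus are oblivious, this determines which rounds reach level $i$, their sets $S$, and the differences stored at level $i$. The errors at level $i$ remain independent.

Thus $\hat\theta_i-\theta^*=-M_i^{-1}\theta^*+\zeta$, where $\zeta$ satisfies the hypothesis of (F3) for $M_i$. The bias changes differences of rewards in $S$ by at most $\operatorname{diam}(S,M_i)$.

When level $i$ eliminates arms, Lemma 1 gives $w(S,M_i)\le L^2\Delta_i$. By (F1), and (F3) with $u=\sqrt L$,

$$\max_{x,x'\in S}|\langle x-x',\hat\theta_i-\theta^*\rangle|\le L^3\Delta_i,$$

except with probability $2e^{-L}$. The total failure probability is at most $\ell(d+2T)e^{-L}\le1/(2T)$. Failures therefore contribute at most $1$ to the expected regret.

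*Summing the regret.* If no failure occurs, an optimal arm is never removed. Every arm surviving level $i$ then has gap at most $2L^3\Delta_i$.

By Lemma 1, at most $(J+1)2^i$ rounds end at level $i$. They cost at most $2(J+1)$ in total for $i=0$, and at most $4(J+1)L^{19}\Psi$ for each $i\ge1$. A round $t$ that reaches Step 3 costs at most $4L^{19}\Psi/t$. Since $\Psi\ge1/5$ by Lemma 2(a), the sum is at most $L^{23}\Psi$. ∎

### G Proofs of Theorem 6 and Corollary 7

**Theorem 6.** Regret is nondecreasing in time, so it suffices to bound $R(N)$ for each $N\le T$. The second bound follows from Lemma 2(c) and (d).

For the first bound, put $\lambda=d$ and $\varepsilon=\omega_d(N)/L^8$. If $\varepsilon<L^{10}\delta$, Lemma 2(d) gives regret at least $N\omega_d(N)/(8L^{18})$, which suffices.

Otherwise apply Lemma 3. Suppose it gives a plan. For any $S\subseteq\mathcal A$, add unresolved pairs from $S$ until none remains. By Lemma 1, the resulting matrix gives $S$ width at most $L^5\varepsilon$. By (F7), that matrix is dominated by $4(J+1)(dI+V+U)$ for some $V\in N\mathcal D(S)$ and $U\in m\mathcal D(\mathcal K)$. Hence

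$$\omega_d(N)\le2\sqrt{J+1}\,L^5\varepsilon<L^8\varepsilon,$$

a contradiction. So there is a hard block, and Lemma 4(b) gives regret at least $N\omega_d(N)/L^{20}$.

Both arguments use a constant known menu. They use the schedule only through the total number $b(N)$ of questions. ∎

**Corollary 7.** Case (a) is immediate from Theorems 5 and 6.

For (b), let $n\ge t_0$. Then $dI$ is dominated by an element of $b(n)\mathcal D(\mathcal K)$. Averaging this element with any other key-term design gives $\omega_d(n)\ge\omega_1(n)/\sqrt2$.

For $n<t_0$, apply (F6) with $Z=S$ and then (F1) to get $\omega_1(n)\le d/\sqrt n$. Hence $n\omega_1(n)\le\sqrt{T/20}<\Psi_1(T)$. The maximum defining $\Psi_1(T)$ is thus attained at some $n\ge t_0$, and $\Psi_1(T)\le\sqrt2\,\Psi_d(T)$.

For (c), take $V\in\mathcal D(S)$ and $U\in\mathcal D(\mathcal K)$. Since $U\preceq I$, we have $I+nV+b(n)U\succeq n(V+\beta U)$. This gives $\Psi_1(T)\le\kappa\sqrt T$. If $U'$ attains $\lambda_{\mathcal K}$, then

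$$dI+TV+b(T)U\preceq2T\big(V+\beta(U+U')/2\big).$$

This gives $\Psi_d(T)\ge\kappa\sqrt{T/2}$. ∎

### H Proof of Theorem 8

**Part (a).** The proof of Theorem 5, including the parts of Lemmas 1 to 4 that it uses, is unchanged if $\mathcal D(\mathcal K)$ is replaced by the singleton $\{\Sigma_\pi\}$. Every level then samples from $\pi$. Let $\omega^\pi$ be the resulting version of $\omega_1$, and write $\chi=\chi(\pi)$. It suffices to prove that

$$\omega^\pi(N)\le L^2\chi^{1/3}\omega_1(N).$$

Fix $S$, and choose feasible $V,U$ with $w(S,I+V+U)\le\omega_1(N)$. Put

$$\eta=\chi^{1/3}\omega_1(N),\qquad r=\min\{d,\lceil\chi^{1/3}\rceil\},\qquad\Lambda_0=I+V+m\Sigma_\pi .$$

Lemma 2(a) gives $r/\sqrt N\le C\eta$. Since $\operatorname{tr}(\Sigma_\pi^{-1}U)\le m\chi$, separating the large eigenvalues gives $U\preceq\chi^{2/3}(m\Sigma_\pi+Q)$ for some $Q\succeq0$ of rank at most $r$. Hence $w(S,\Lambda_0+Q)\le\eta$. We now replace $Q$ by arm-level observations.

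For $0\preceq W\preceq4NI$, we have $\Lambda_0+W\preceq(1+4N)\Lambda_0$. Therefore

$$\mathcal G(W|\Lambda_0)-\mathcal G(W|\Lambda_0+Q)=\mathcal G(Q|\Lambda_0)-\mathcal G(Q|\Lambda_0+W)\le rL.\tag{9}$$

By (F2) and common refinement, $S$ has nested partitions indexed by $j=0,\dots,\lceil\log_2r\rceil$, starting from $\{S\}$, with the following bounds. The $j$-th has at most $\exp(C2^j)$ cells, each of $(\Lambda_0+Q)^{-1}$-diameter at most $C\eta2^{-j/2}$. Let $Z'_j$ be its set of within-cell differences. By (9),

$$\Gamma(Z'_j|\Lambda_0)\le CN\eta^22^{-j}+rL\le CLN\eta^22^{-j}.$$

Let $W_j$ attain this maximum, and put $\Lambda=\Lambda_0+\sum_jW_j$. By (F6), the cells of the $j$-th partition have $\Lambda^{-1}$-diameter at most $C\sqrt L\,\eta2^{-j/2}$.

Chain as in Lemma 1. Each increment contributes at most $C\sqrt L\,\eta$ to the width. For the final remainder, split the covariance $\Lambda^{-1}$ into $(\Lambda+Q)^{-1}$ and a positive semidefinite part of rank at most $r$. The first part contributes at most $2\eta$. The second contributes at most $\sqrt r$ times the final cell diameter, which is at most $C\sqrt L\,\eta$ in total.

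There are at most $C\log(2d)$ partitions. By (F7), $\Lambda\preceq C\log(2d)\,(I+V'+m\Sigma_\pi)$ for some $V'\in N\mathcal D(S)$. Thus $\omega^\pi(N)\le C\log^{3/2}(2d)\sqrt L\,\eta\le L^2\eta$.

**Part (b).** Let $u_1,\dots,u_r$ be orthonormal key-terms, and suppose $T\ge r^4$. Define

$$\mathcal C=\Big\{r^{-3/2}\sum_{i\le r}\xi_iu_i:\xi\in\{\pm1\}^r\Big\},\qquad\mathcal A=\mathcal C\cup\{\pm u_1\}.$$

The key-term design $\frac n2u_1u_1^\top+\frac n{2r}\sum_iu_iu_i^\top$ gives $\mathcal A$ width at most $C/\sqrt n$. So $\Psi_1(T)\le C\sqrt T$.

Use the constant menu $\mathcal C$ and $\theta^*=\alpha\sum_i\xi_iu_i$, with uniform signs and $\alpha=r^{3/2}/(4\sqrt T)$. Suppose that the questions $k_t$ satisfy

$$\mathbb E\sum_t\langle k_t,u_i\rangle^2\le3T/r^3\quad\text{for every $i$ and every such }\theta^*.\tag{10}$$

The recommendations add $T/r^3$ to this sum. Flipping one sign therefore changes the transcript law by divergence at most $8\alpha^2T/r^3=1/2$. By Pinsker's inequality, each recommended sign is wrong with probability at least $1/4$. Each wrong sign costs $2\alpha r^{-3/2}$, so the expected regret is at least $r\sqrt T/8$.

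It remains to check (10) for each rule.

- **A distribution determined by $\mathcal K$.** Let $\mathcal K=\{e_1,\dots,e_d\}$ and $r=\lfloor d^{1/3}\rfloor$. Take the $r$ least likely key-terms as the $u_i$. Each has probability at most $2/d$.
- **MCR.** Use the same $\mathcal K$ and $r$, with $u_i=e_i$. Let $n_j$ count the questions about $e_j$, and let $\lambda_0$ be the regularizer. Then $(M^{-1})_{jj}\le1/(\lambda_0+n_j)$, with equality for $j>r$. So MCR asks $e_i$ with $i\le r$ only when $n_i\le\min_{j>r}n_j$. It does so at most $T/(d-r)+1\le3T/d$ times.
- **BS.** Let $r=\lfloor d^{2/3}\rfloor$, and let the $u_i$ be normalized rows of a Hadamard matrix. Take $\mathcal K=\{u_i\}_{i\le r}\cup\{e_j/\sqrt d\}_{j\le d}$. The second set is a barycentric spanner. Sampling from it makes the left side of (10) equal to $T/d^2$.

Finally, an agent that asks no questions satisfies (10) with $r=d$. For $T\ge d^4$, this gives the separation between $\Omega(d\sqrt T)$ and $\tilde O(\sqrt T)$ stated in Section 5. ∎
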